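\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\mG}{\mathrm{G}}
\newcommand{\mV}{\mathrm{V}}
\newcommand{\mE}{\mathrm{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\betab}{\bm{\beta}}
\newcommand{\gammab}{\bm{\gamma}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf The Limiting Graphical Model of Symmetric Randomized PPSC Gossip Is a Small World on Every Connected Network}
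\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Privacy-Preserving-Summation-Consistent (PPSC) gossip of Liu, Wu, Manchester and Shi, a node keeps a fresh random number and passes the rest of its state to a neighbor. If each link of a spanning tree is used once, the output covariance is known to be proportional to the Laplacian of a tree, called the graphical model. We ask what replaces this tree under randomized gossip. Given the schedule, it is a multigraph, which converges in law to a rooted random multigraph. For symmetric selection probabilities, we show that this limit obeys the same bounds on every connected network with $n$ nodes. The distance from a node to the root is stochastically dominated by the number of records of a random permutation minus one, and this is sharp. The expected effective resistance to the root lies between $1/2$ and $1-1/n$. The algebraic connectivity, with parallel edges counted, is $\Omega(1/\log^2 n)$ with high probability, although on the ring it does tend to zero. We also give bounds for reversible selection, which depend on the imbalance of the stationary distribution. As an application, zero-sum masks prepared by a sufficiently long run of symmetric gossip are differentially private with polylogarithmic noise variance per step. This holds with high probability over the schedule, for inputs of equal sum and an eavesdropper who sees the schedule and the output.
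\end{abstract}

\section{Introduction}

Gossip algorithms let a network compute a sum through pairwise exchanges, with no coordinator \cite{boyd}. The exchanged states carry information about the inputs, and a common remedy is to inject noise \cite{huang,mo}. If the noise adds up to zero over the network, the sum stays exact. Privacy then depends on how the noise is correlated across the nodes.

The simplest zero-sum noise places opposite random numbers at the two ends of each link. Its covariance is a multiple of the network Laplacian, so the guarantee inherits every bottleneck of the network. The analysis in \cite{gopa} asks for a link variance of order $n$ on a path of $n$ nodes. The one in \cite{decor} asks for the inverse algebraic connectivity, which is of order $n^2$ on a ring.

The PPSC gossip algorithms of Liu, Wu, Manchester and Shi \cite{ppsc} behave differently, because a sender forwards all the noise that it has collected. Opposite random numbers are born on a link and then drift apart. For the deterministic algorithm, which uses each link of a spanning tree once, \cite[Theorem 5]{ppsc} shows that the covariance is proportional to the Laplacian of a tree, the \emph{graphical model} of the output. This tree need not be a subgraph of the network. Its algebraic connectivity is in the denominator of the privacy bound \cite[Theorem 2]{ppsc}. For the randomized algorithm, \cite{ppsc} finds the limit of the mean and bounds the time until every node has been updated. The later work \cite{wang} states its privacy guarantee through the corresponding spectral quantity, minimized over all schedules.

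In this paper we ask what the graphical model of the randomized algorithm looks like, and whether it remembers the bottlenecks of the network. It converges in law to a random multigraph $\cG$ with a root $\rho$, the node that holds the sum of the inputs. For symmetric selection probabilities on any connected network, we prove the following.
\begin{itemize}
\item The distance from a node to $\rho$ is stochastically at most $K_n-1$, where $K_n$ is the number of records of a uniform permutation of $n$ elements. On every network this law is approached by suitable selection probabilities. The diameter is $O(\log n)$ with high probability.
\item The effective resistance from a node to $\rho$ has mean in $[1/2,\,1-1/n]$ and an exponential tail.
\item The algebraic connectivity is $\Omega(1/\log^2 n)$ with high probability. A constant lower bound is false.
\end{itemize}
Thus a ring, with diameter of order $n$ and algebraic connectivity of order $n^{-2}$, produces noise that is as well connected as a star up to logarithmic factors. This happens even though a typical node of $\cG$ has bounded degree. We treat reversible selection probabilities at the same time, and we derive privacy guarantees for masks that are prepared before the inputs arrive.

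The multigraph $\cG$ also records who has played whom in a fair gambler's ruin with $n$ players. The closest earlier result that we know is due to Ross \cite{ross}: two players who start with one unit each meet once on average, whatever the pairing rule. This determines the mean Laplacian, but none of the three quantities above.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:main} constructs the limit and states the three theorems. Section \ref{sec:dp} gives the privacy consequences and discusses related work, and Section \ref{sec:con} concludes. The theorems are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Randomized PPSC Gossiping}

Let $\mG=(\mV,\mE)$ be a connected undirected network with $\mV=\{1,\dots,n\}$ and $n\ge2$. We call the elements of $\mE$ \emph{links}, and keep the word \emph{edge} for the graphical model. Let $\Pb$ be a stochastic matrix such that, for $i\ne j$, $P_{ij}>0$ exactly when $\{i,j\}\in\mE$.

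The \emph{schedule} is an i.i.d.\ sequence of pairs $(i_t,j_t)$, each equal to $(i,j)$ with probability $P_{ij}/n$. Let $\gamma_1,\gamma_2,\dots$ be i.i.d.\ with variance $\sigma^2$ and independent of the schedule. The randomized algorithm of \cite{ppsc} starts from $\xb(0)=\betab\in\R^n$. At step $t$, the \emph{sender} $i_t$ and the \emph{receiver} $j_t$ set
\begin{equation}\label{eq:alg}
x_{i_t}(t)=\gamma_t,\qquad x_{j_t}(t)=x_{i_t}(t-1)+x_{j_t}(t-1)-\gamma_t ,
\end{equation}
and all other states are kept. We also allow $P_{ii}>0$. A step with $i_t=j_t$ is \emph{idle} and changes nothing.

\medskip
\noindent{\bf Standing assumption.} $\Pb$ is reversible: $\pi_iP_{ij}=\pi_jP_{ji}$ for a positive probability vector $\pi$. We write $\kappa=\max_i\pi_i/\min_i\pi_i$.
\medskip

Symmetric matrices, such as Metropolis weights, have $\kappa=1$. Choosing a uniform neighbor is reversible, and $\kappa$ is then the ratio of the largest degree to the smallest. By reversibility, for every link $\{i,j\}$,
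\begin{equation}\label{eq:coin}
\Prb\big(j_t=j\ \big|\ \{i_t,j_t\}=\{i,j\}\big)=\frac{\pi_j}{\pi_i+\pi_j}.
\end{equation}

\subsection{Graph Theory Preliminaries}

Orient the edges of a connected multigraph on $\mV$ arbitrarily, and let $\Db$ be its incidence matrix, with one column per edge. The Laplacian is $\Lb=\Db\Db^\top$. It is not normalized, and it counts parallel edges. Its second smallest eigenvalue $\lambda_2$ is the algebraic connectivity. We write $d(u,v)$ for the graph distance and $R(u,v)=(\eb_u-\eb_v)^\top\Lb^+(\eb_u-\eb_v)$ for the effective resistance, where $\Lb^+$ is the pseudoinverse. For $q\perp\1$, Thomson's principle reads
\begin{equation}\label{eq:thomson}
q^\top\Lb^+q=\min\big\{\|F\|_2^2:\ \Db F=q\big\},
\end{equation}
and $1/\lambda_2$ is the maximum of this quantity over unit vectors $q\perp\1$.

Logarithms are natural unless marked otherwise, and $H_n=\sum_{k=1}^n1/k$. We let $K_n$ be the number of left-to-right minima, or records, of a uniform permutation of $n$ elements. It is classical that $K_n$ is a sum of independent Bernoulli variables with means $1,1/2,\dots,1/n$.

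\section{The Graphical Model of Randomized PPSC Gossiping}\label{sec:main}

\subsection{Convergence Limit}

Fix a horizon $T$. Let $\varphi_t:\mV\to\mV$ send $i_t$ to $j_t$ and fix every other node. Put
\[
\Phi_t=\varphi_T\circ\dots\circ\varphi_{t+1},\qquad \Phi_T=\mathrm{id}.
\]
Whatever node $v$ holds at time $t$ is held by $\Phi_t(v)$ at time $T$. Hence \eqref{eq:alg} gives
\begin{equation}\label{eq:state}
\xb(T)=\sum_{v\in\mV}\beta_v\,\eb_{\Phi_0(v)}+\sum_{t=1}^T\gamma_t\big(\eb_{\Phi_t(i_t)}-\eb_{\Phi_t(j_t)}\big).
\end{equation}

\begin{definition}
The graphical model $\cG_T$ is the multigraph on $\mV$ that has one edge, named $t$, between $\Phi_t(i_t)$ and $\Phi_t(j_t)$ for every $1\le t\le T$ such that these two nodes differ.
\end{definition}

By \eqref{eq:state}, the covariance of $\xb(T)$ given the schedule is $\sigma^2$ times the Laplacian of $\cG_T$. For a schedule that uses each link of a spanning tree once, $\cG_T$ is the tree of \cite{ppsc}.

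To find the limit, we read the schedule backwards, as in the duality between coalescing walks and the voter model \cite{holley}. In the \emph{reversed process}, each node $v$ holds an \emph{opinion} $\eta_s(v)\in\mV$, and $\cH_s$ is a multigraph on $\mV$. Initially $\eta_0(v)=v$ and $\cH_0$ has no edges. Step $s$ draws a pair $(i,j)$ with probability $P_{ij}/n$, independently of the past. If $\eta_{s-1}(i)\neq\eta_{s-1}(j)$, it adds an edge between these two opinions, and then $i$ adopts the opinion of $j$. Otherwise nothing changes.

Let $\tau$ be the first time at which all opinions agree. Let $\rho$ be the surviving opinion and let $\cG=\cH_\tau$. Write $\cA_T$ for the event that $\Phi_0$ is constant, and $t_{\rm hit}$ for the largest expected hitting time of the Markov chain $\Pb$.

\begin{proposition}\label{prop:limit}
There is an absolute constant $C_0$ such that $\Prb(\tau>T)\le p$ whenever $p\in(0,1)$ and $T\ge C_0\,n\,t_{\rm hit}\log(2/p)$. The multigraph $\cG$ is connected. For every $T$, the schedule can be coupled with the reversed process so that $\cA_T=\{\tau\le T\}$, and on this event $\cG_T=\cG$ and $\Phi_0\equiv\rho$.
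\end{proposition}

\begin{proof}
Use $(i_{T+1-s},j_{T+1-s})$ at reversed step $s\le T$. Since $\Phi_{t-1}=\Phi_t\circ\varphi_t$, we get $\eta_s=\Phi_{T-s}$ and $\cH_T=\cG_T$. No edge is added after time $\tau$, so this is the required coupling. The sequence $\eta_s(v)$ moves from $v$ to $\rho$ along edges of $\cG$, so $\cG$ is connected.

Oliveira \cite[Theorem 1.1]{oliveira} proved that coalescing walks with an irreducible reversible generator merge into one in expected time at most an absolute constant times the largest expected hitting time. Apply this to the generator $\Pb-\mathbf I$, which is obtained by running the schedule at rate $n$. It follows that $\E\tau=O(nt_{\rm hit})$. By Markov's inequality, the maps $\varphi_t$ in a block of $O(nt_{\rm hit})$ steps compose to a constant map with probability at least $1/2$. Disjoint blocks are independent, and one such block makes $\Phi_0$ constant.
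\end{proof}

In particular, $\cG_T$ converges to $\cG$ in total variation. From now on $d$, $R$ and $\lambda_2$ refer to $\cG$.

\subsection{Distances}

\begin{theorem}\label{thm:dist}
Let $\mG$ be connected, let $\Pb$ be reversible, and let $u\in\mV$.
\begin{enumerate}[(i)]
\item $d(u,\rho)$ is stochastically dominated by a Poisson variable with mean $\log(1/\pi_u)$. For $p\in(0,1)$, with probability at least $1-p$,
\[
\max_{v\in\mV} d(v,\rho)\le\log_2(\kappa n^2/p).
\]
\item If $\Pb$ is symmetric, then $d(u,\rho)$ is stochastically dominated by $K_n-1$. In particular, $\E\, d(u,\rho)\le H_n-1$.
\item For every connected $\mG$ and every $u$, there is a sequence of symmetric matrices $\Pb$ on $\mG$, with idle steps, along which $d(u,\rho)$ converges in law to $K_n-1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix B. Averaging (i) over $u$ shows that $\sum_u\pi_u\E\,d(u,\rho)$ is at most the Shannon entropy of $\pi$. This is at most $\log n$ however large $\kappa$ is.

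\begin{remark}{\rm
For symmetric $\Pb$, view each opinion as a gambler whose fortune is the number of nodes that hold it. Each edge of $\cG$ is then a fair game for one unit. The proof of (ii) uses only that a game is fair given the past and its two players. It therefore applies to $n$ gamblers with one unit each, who play until one has everything, under any adaptive pairing rule. Each gambler is joined to the winner by a chain of opponents whose length is stochastically at most $K_n-1$.}
\end{remark}

\subsection{Effective Resistances}

\begin{theorem}\label{thm:res}
Let $\mG$ be connected and let $\Pb$ be reversible. For all $u\in\mV$ and $x\ge1$,
\[
\E R(u,\rho)\le\kappa(1-\pi_u),\qquad
\Prb\big(R(u,\rho)\ge\kappa x\big)\le e^{1-x},
\]
and $\E\max_vR(v,\rho)\le\kappa H_{n-1}$. If $\Pb$ is symmetric, then
\[
\frac12\ \le\ \E R(u,\rho)\ \le\ 1-\frac1n .
\]
\end{theorem}

The proof is in Appendix C. The value $1-1/n$ has a simple meaning. A coordinator can make the graphical model a star by sweeping a spanning tree from its leaves to its root. If that root is uniform, the mean resistance to it is exactly $1-1/n$. Uncoordinated symmetric gossip does at least as well on every network.

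\subsection{Algebraic Connectivity}

Small resistances alone give only $1/\lambda_2\le\sum_uR(u,\rho)$, which is of order $n$. The next theorem shows that all nodes can be routed to the root at once, with little congestion.

\begin{theorem}\label{thm:gap}
\begin{enumerate}[(i)]
\item Let $\mG$ be connected, let $\Pb$ be reversible, and let $p\in(0,1)$. With probability at least $1-p$,
\[
\lambda_2\ \ge\ \frac{1}{10\,\kappa\,\log(n+1)\,\log\big((n+1)/p\big)} .
\]
\item On the ring with $P_{ij}=1/2$ for neighbors, $\lambda_2=O\big(\sqrt{\log\log n/\log n}\,\big)$ with probability tending to one as $n\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix D.

\subsection{Examples}

\noindent{\bf Example 1.} On the path with three nodes, the schedule $(1,2),(2,3),(1,2)$ gives
\[
\xb(3)=\big(\gamma_3,\ \ \gamma_1+\gamma_2-\gamma_3,\ \ \beta_1+\beta_2+\beta_3-\gamma_1-\gamma_2\big)^\top .
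\]
The root is node $3$. There is one edge between $1$ and $2$, and there are two between $2$ and $3$.

\medskip
\noindent{\bf Example 2.} Let $1,\dots,k+1$ be a path in $\mG$. The \emph{staircase} of height $k$ is the sequence of $k(k+1)/2$ reversed steps obtained by concatenating
\[
(m,m+1),\ (m-1,m),\ \dots,\ (1,2)\qquad\text{for } m=1,\dots,k .
\]
Suppose that these are the first steps that involve the nodes $1,\dots,k+1$. Round $m$ adds $m$ edges between the opinions $m$ and $m+1$, and eliminates opinion $m$. So $1,\dots,k$ have no other edges in $\cG$.

Take $f(m)=k+1-m$ for $m\le k$ and $f=0$ elsewhere, and let $\bar f$ be the mean of $f$. Then $f^\top\Lb f=k(k+1)/2$. If $k\le n/2$, then $\|f-\bar f\1\|^2\ge\|f\|^2/2=k(k+1)(2k+1)/12$. Therefore
\begin{equation}\label{eq:stair}
\lambda_2\le 3/k .
\end{equation}

\medskip
\noindent{\bf Example 3.} Some dependence on $\pi$ is needed in all three theorems. On the path with $n$ nodes, put $P_{i,i+1}=\varepsilon^i$ and $P_{i+1,i}=\varepsilon^n$, and fill in the diagonal. This matrix is reversible. Let $\varepsilon\to0$. Among the steps that would add an edge, the step $(i,i+1)$ with the least $i$ comes first with probability tending to one. So the edge-adding steps form the staircase of height $n-1$. Then $d(1,\rho)=n-1$, $R(1,\rho)=H_{n-1}$ and $\lambda_2\le3/\lfloor n/2\rfloor$.

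\section{Precomputed PPSC Masks}\label{sec:dp}

\subsection{Differential Privacy}

On $\cA_T$, inputs that were present at time $0$ enter \eqref{eq:state} only through their sum. The geometry of $\cG$ matters for inputs that arrive later. Let the network run \eqref{eq:alg} from $\xb(0)=0$ for $T$ steps in advance. When the inputs $\betab$ arrive, it releases
\[
\betab^\sharp=\betab+\xb(T)
\]
at once, with no further private communication. Each mask $\xb(T)$ is used once, and $\1^\top\betab^\sharp=\1^\top\betab$.

As in \cite{wang}, the eavesdropper sees the schedule and $\betab^\sharp$, but not the gossip packets. Two inputs are \emph{$\ell_r$-adjacent} if they have the same sum and $\|\betab-\betab'\|_r\le\mu$. For a given schedule, the release is \emph{$(\epsilon,\delta)$-differentially private} if
\[
\Prb\big(\betab+\xb(T)\in B\big)\le e^\epsilon\,\Prb\big(\betab'+\xb(T)\in B\big)+\delta
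\]
for all adjacent inputs and all Borel sets $B$.

\begin{proposition}\label{prop:dp}
Let $\mG$ be connected, let $\Pb$ be reversible, let $\epsilon,\delta,p\in(0,1)$, and let $T\ge C_0nt_{\rm hit}\log(2/p)$. Each of the following holds with probability at least $1-2p$ over the schedule.
\begin{enumerate}[(i)]
\item Laplace noise of scale $b\ge\mu\epsilon^{-1}\log_2(\kappa n^2/p)$ gives $(\epsilon,0)$-differential privacy under $\ell_1$-adjacency.
\item Gaussian noise gives $(\epsilon,\delta)$-differential privacy under $\ell_1$-adjacency if
\[
\sigma^2\ge2\kappa\mu^2\epsilon^{-2}\log(2/\delta)\log(en/p).
\]
\item Gaussian noise gives $(\epsilon,\delta)$-differential privacy under $\ell_2$-adjacency if
\[
\sigma^2\ge20\kappa\mu^2\epsilon^{-2}\log(2/\delta)\log(n+1)\log\big((n+1)/p\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Outside an event of probability $p$, we have $\cG_T=\cG$ and $\xb(T)=\Db\gammab$, where $\gammab$ has one entry per edge. Let $q=\betab'-\betab$. If $\Db F=q$, then $\betab'+\Db\gammab=\betab+\Db(\gammab+F)$. So it suffices to compare the laws of $\gammab$ and $\gammab+F$.

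For Laplace noise, their density ratio is at most $e^{\|F\|_1/b}$. For Gaussian noise, the $(\epsilon,\delta)$ inequality holds if $\sigma^2\ge2\epsilon^{-2}\log(2/\delta)\|F\|_2^2$, by \cite[Theorem A.1]{dwork}.

Sending each $q_u$ to $\rho$ along a shortest path gives $\|F\|_1\le\|q\|_1\max_ud(u,\rho)$. Sending it along the electrical flow gives $\|F\|_2^2\le\|q\|_1^2\max_uR(u,\rho)$. By \eqref{eq:thomson}, we may also take $\|F\|_2^2\le\|q\|_2^2/\lambda_2$. Now apply, in turn, Theorem \ref{thm:dist}(i), Theorem \ref{thm:res} with $x=\log(en/p)$ and a union bound, and Theorem \ref{thm:gap}(i).
\end{proof}

\subsection{Discussions}

Let $\Pb$ be symmetric. The noise levels in Proposition \ref{prop:dp} are then polylogarithmic in $n$ on every connected network. By comparison, the condition in \cite[Theorem 2]{ppsc} needs a Laplace scale of order at least $\sqrt n$, and those of \cite{gopa,decor} need polynomial variance on paths and rings. Two points are needed to read this comparison correctly.
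\begin{itemize}
\item \emph{The gain does not come from piling up noise at every node.} An edge at $u$ is added exactly when the number of holders of opinion $u$ changes. So the degree of $u$ in $\cG$ is the duration of a simple random walk started at $1$ and stopped at $0$ or $n$. Its mean is $n-1$, but
\[
\Prb(\deg u>k)\le\binom{k}{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}.
\]
Given the schedule, a typical node thus has a mask of variance $O(\sigma^2)$, and a few hubs hold most of the noise. Noise that stays on the links of a path cannot do this. If the link variances $c_e\sigma^2$ give end-to-end resistance $\sum_e1/c_e\le r$, then at least half of the links have $c_e\ge(n-1)/(2r)$.
\item \emph{The gain has a price.} Our guarantee uses $O(nt_{\rm hit})$ preparatory steps for fixed $p$, while link masks take one round. The works \cite{gopa,decor} also protect the sum itself and handle curious nodes, which we do not consider.
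\end{itemize}

Several ingredients come from earlier work. The identity of Ross \cite{ross} says that $\E\Lb=n\mathbf I-\1\1^\top$. If every contest between two opinions is played to its end before either meets a third, then $\cG$ reduces to the tree of randomized linking for disjoint sets, whose depth is known to be logarithmic \cite{goel}. Theorem \ref{thm:dist} allows contests to interleave arbitrarily. Its proof applies a separately convex function to a process that moves one coordinate at a time, as in the theory of bi-martingales \cite{aumann}.

The label update in Appendix A is a zero-temperature form of the energy exchange of \cite{kmp}. It is the local rule of Bernoulli--exponential first-passage percolation \cite{bc}, whose stationarity and time reversal are studied in \cite{croydon,ramirez}. We claim no novelty for the invariance of exponential laws under such rules. What we use is that the free moves of this percolation can be identified with the PPSC schedule, so that its paths become paths in the graphical model. The passage from random paths to resistance is due to Lyons, Pemantle and Peres \cite{lpp}. The congestion argument for $\lambda_2$ follows the flow method of \cite{sinclair}.

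\section{Conclusions}\label{sec:con}

Under symmetric selection, the limiting graphical model of randomized PPSC gossip has logarithmic distances, bounded mean resistances and inverse polylogarithmic algebraic connectivity on every connected network. The distance law is sharp, and the mean resistance is determined within a factor of two. Theorem \ref{thm:gap} leaves the worst-case power of $\log n$ in the algebraic connectivity between $1/2$ and $2$. All three proofs use \eqref{eq:coin}, and non-reversible selection remains open.

\section*{Appendices}

\subsection*{A. Key Lemmas}

The lemmas of this appendix are used for Theorems \ref{thm:res} and \ref{thm:gap}. We give the edges of $\cG_T$ random lengths, and then construct short paths to the root that overlap little.

Fix $T$ and let $\cS$ be the $\sigma$-field generated by the schedule. Put $w_i=\pi_i/\max_v\pi_v\in[1/\kappa,1]$. Let $\nu$ be the law of $n$ independent exponential variables with rates $w_1,\dots,w_n$. Take \emph{lengths} $\xi_1,\dots,\xi_T$ that are exponential with mean one, and \emph{labels} $z(0)\sim\nu$, all independent of each other and of $\cS$. At a non-idle step $t$, set
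\begin{equation}\label{eq:label}
z_{j_t}(t)=\min\{z_{i_t}(t-1),z_{j_t}(t-1)\},\qquad z_{i_t}(t)=z_{j_t}(t)+\xi_t/w_{i_t},
\end{equation}
and keep the other labels. An idle step keeps all labels. The smallest label in the network never changes.

Let $m_t\in\{i_t,j_t\}$ be the node that attains the minimum in \eqref{eq:label}, with $m_t=i_t$ at an idle step. Let $\cF_t$ be generated by the \emph{unordered} pairs $\{i_s,j_s\}$ and the nodes $m_s$ for $s\le t$.

\begin{lemma}\label{lem:burke}
For every $t\le T$, the vector $z(t)$ has law $\nu$ and is independent of $\cF_t$.
\end{lemma}

\begin{proof}
We use induction on $t$. Condition on $\cF_{t-1}$ and on $\{i_t,j_t\}=\{i,j\}$, where we may assume $i\ne j$. Then $z(t-1)\sim\nu$.

Two independent exponential variables with rates $w_i,w_j$ can be generated as follows. Their minimum is exponential with rate $w_i+w_j$. Independently, it is placed at $j$ with probability $w_j/(w_i+w_j)$, and at $i$ otherwise. The other variable exceeds the minimum by an independent exponential variable of its own rate.

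Hence the minimum and the remaining $n-2$ labels are jointly independent of $m_t$. By \eqref{eq:coin}, the update \eqref{eq:label} repeats the placement and the excess, with exactly these laws and with fresh randomness. So $z(t)\sim\nu$ even after we condition on $m_t$.
\end{proof}

\begin{lemma}\label{lem:minima}
Let $E_1,\dots,E_n$ be independent exponential variables with mean one, and let $M_n=\sum_{k=1}^n\min\{E_1,\dots,E_k\}$. Then $\E e^{M_n/2}=n+1$.
\end{lemma}

\begin{proof}
Let $E_J$ be the smallest variable. The index $J$ is uniform, $nE_J$ is exponential with mean one, and so are the other $n-1$ differences $E_k-E_J$. All of these are independent. Moreover,
\[
M_n=nE_J+\sum_{k<J}\min_{l\le k}(E_l-E_J).
\]
Thus $a_n=\E e^{M_n/2}$ satisfies $a_n=\frac2n\sum_{j=0}^{n-1}a_j$ with $a_0=1$. Induction gives $a_n=n+1$.
\end{proof}

Edge $t$ of $\cG_T$ is given the length $\xi_t$. We regard a path as a set of edge names. Put $Y_u=z_u(T)-\min_vz_v(T)$.

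\begin{lemma}\label{lem:paths}
There are random variables $M^{(u)}$, $u\in\mV$, each with the law of $M_n$, such that the following holds. On $\cA_T$, there is for every $u$ a simple path $\Gamma_u$ from $u$ to $\rho$ in $\cG_T$ with
\begin{equation}\label{eq:paths}
\sum_{t\in\Gamma_u}\xi_t\le Y_u
\qquad\text{and}\qquad
\sum_{t\in\Gamma_u}\xi_tN_t\le\kappa M^{(u)},
\end{equation}
where $N_t=|\{v:t\in\Gamma_v\}|$.
\end{lemma}

\begin{proof}
\emph{The paths.} We trace each label back in time. Set $y_u(T)=u$ and
\[
y_u(t-1)=\begin{cases}m_t&\text{if }y_u(t)\in\{i_t,j_t\},\\ y_u(t)&\text{otherwise.}\end{cases}
\]
These trajectories are $\cF_T$-measurable. Say that $u$ \emph{pays} at $t$ if $y_u(t)=i_t\ne j_t$. Let $\ell_u(t)=z_{y_u(t)}(t)$. By \eqref{eq:label},
\begin{equation}\label{eq:incr}
\ell_u(t)-\ell_u(t-1)=\begin{cases}\xi_t/w_{i_t}\ \ge\ \xi_t&\text{if $u$ pays at $t$},\\0&\text{otherwise.}\end{cases}
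\end{equation}

Consider the nodes $\Phi_t(y_u(t))$ for $t=T,\dots,0$. This sequence starts at $u$, and on $\cA_T$ it ends at $\rho$. If $y_u(t)\notin\{i_t,j_t\}$, it does not move between $t$ and $t-1$. Otherwise
\[
\Phi_{t-1}(y_u(t-1))=\Phi_t(\varphi_t(m_t))=\Phi_t(j_t).
\]
So the sequence can move only when $u$ pays at $t$, and it then crosses edge $t$. Erase the loops of this walk to obtain $\Gamma_u$. Since $u$ pays at every $t\in\Gamma_u$, \eqref{eq:incr} gives
\[
\sum_{t\in\Gamma_u}\xi_t\le\ell_u(T)-\ell_u(0)\le z_u(T)-\min_vz_v(0)=Y_u .
\]

\emph{The overlaps.} Fix $u$ and let $S(t)=\{v:y_v(t)=y_u(t)\}$. These sets are $\cF_T$-measurable, and $S(T)\subseteq S(T-1)\subseteq\dots\subseteq S(0)$. Choose an $\cF_T$-measurable enumeration $v_1,\dots,v_n$ of $\mV$ in which every $S(t)$ is an initial segment. By Lemma \ref{lem:burke}, the variables $E_k=w_{v_k}z_{v_k}(T)$ are independent and exponential with mean one. Define $M^{(u)}=\sum_{k=1}^n\min\{E_1,\dots,E_k\}$.

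If $t\in\Gamma_u\cap\Gamma_v$, then $y_u(t)=i_t=y_v(t)$. So $N_t\le|S(t)|$ for $t\in\Gamma_u$. For $k\le|S(0)|$, let $t_k$ be the largest $t$ with $|S(t)|\ge k$. By \eqref{eq:incr},
\[
\sum_{t\in\Gamma_u}\xi_tN_t
\le\sum_{t=1}^T\big(\ell_u(t)-\ell_u(t-1)\big)|S(t)|
=\sum_{k=1}^{|S(0)|}\big(\ell_u(t_k)-\ell_u(0)\big).
\]
Every $v\in S(t_k)$ satisfies $\ell_u(t_k)=\ell_v(t_k)\le z_v(T)$, since $\ell_v$ is nondecreasing. This applies to $v_1,\dots,v_k$, so $\ell_u(t_k)\le\kappa\min\{E_1,\dots,E_k\}$. As $\ell_u(0)\ge0$, summing over $k$ proves the second inequality.
\end{proof}

\subsection*{B. Proof of Theorem \ref{thm:dist}}

Fix an integer $r\ge0$. In the reversed process, let $d_s$ be the distance in $\cH_s$, which may be infinite. For $0\le k\le r$, put
\[
X_k(s)=\sum_{v:\ d_s(u,\eta_s(v))\le k}\pi_v .
\]
The vector $X(s)$ lies in $\Omega=\{x:0\le x_0\le\dots\le x_r\le1\}$. For symmetric $\Pb$, it lies in the subset $\Omega_n$ of vectors whose coordinates are multiples of $1/n$. We have $X(0)=\pi_u\1$, and $X(\tau)=0$ if $d(u,\rho)>r$.

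\medskip\noindent\emph{Step 1: a submartingale.} Let $h:\Omega\to[0,1]$ be nondecreasing and convex in each coordinate separately, with $h(0)=0$. We claim that
\begin{equation}\label{eq:sub}
\Prb\big(d(u,\rho)\le r\big)\ge h(\pi_u\1).
\end{equation}
For symmetric $\Pb$, it is enough that $h$ has these properties on $\Omega_n$.

Condition on the past and on the unordered pair $\{i,j\}$ of the next step. Nothing changes if $i$ and $j$ agree. Otherwise, first add the new edge, which does not depend on who sends. Distances can only decrease, so no coordinate of $X$ decreases.

The opinions of $i$ and $j$ are now adjacent. Their distances from $u$ are therefore both infinite or differ by at most one. The change of opinion affects $X$ only if these distances are $k$ and $k+1$ for some $k\le r$, say for $i$ and $j$ respectively. In that case \emph{only $X_k$ changes}. By \eqref{eq:coin}, it changes by $-\pi_i$ with probability $\pi_j/(\pi_i+\pi_j)$, and by $+\pi_j$ otherwise. This increment has mean zero.

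Hence $h(X(s))$ is a bounded submartingale. Optional stopping at $\tau$ gives \eqref{eq:sub}.

\medskip\noindent\emph{Step 2: the function $h$.} Define a Markov chain $Z_r\ge Z_{r-1}\ge\dots\ge Z_0>0$ in one of two ways.
\begin{itemize}
\item For $\Omega$: $Z_r$ is uniform on $(0,1)$, and $Z_k$ is uniform on $(0,Z_{k+1})$.
\item For $\Omega_n$: $nZ_r$ is uniform on $\{1,\dots,n\}$, and $nZ_k$ is uniform on $\{1,\dots,nZ_{k+1}-1\}$, with $nZ_k=1$ if that set is empty.
\end{itemize}
Let
\[
h(x)=\Prb\big(Z_k\le x_k\text{ for some }0\le k\le r\big).
\]
This function is nondecreasing, and $h(0)=0$. To check convexity in $x_k$, fix the other coordinates and put $x_{r+1}=1$. Let
\[
A=\{Z_l>x_l\text{ for all }l>k\},\qquad g(y)=\Prb\big(Z_l>x_l\text{ for all }l<k\ \big|\ Z_k=y\big),
\]
where the conditional probability refers to the chain restarted at $y$. Both transition kernels are stochastically monotone, so $g$ is nondecreasing.

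If $k<r$, then $Z_{k+1}>x_{k+1}$ on $A$. Therefore, for every $k$, the measure $\Prb(A,\,Z_k\in dy)$ restricted to $(0,x_{k+1}]$ is a constant multiple of Lebesgue measure, or of counting measure on the multiples of $1/n$. By the Markov property, there are constants $c'$ and $c\ge0$ such that, for $x_k\le x_{k+1}$,
\[
h(x)=c'+c\int_0^{x_k}g(y)\,dy\qquad\text{or}\qquad h(x)=c'+c\sum_{m=1}^{nx_k}g(m/n),
\]
respectively. Both expressions are convex in $x_k$.

\medskip\noindent\emph{Step 3: parts (i) and (ii).} In both cases $h(\pi_u\1)=\Prb(Z_0\le\pi_u)$. In the first case, $-\log Z_0$ is the $(r+1)$-th point of a Poisson process of rate one. So $h(\pi_u\1)$ is the probability that a Poisson variable with mean $\log(1/\pi_u)$ is at most $r$. With \eqref{eq:sub}, this proves the domination in (i). It follows that $\E2^{d(v,\rho)}\le1/\pi_v\le\kappa n$ for every $v$. Markov's inequality for $\sum_v2^{d(v,\rho)}$ completes (i).

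In the second case, $nZ_r,nZ_{r-1},\dots$ have the law of the positions of the records of a uniform permutation, listed from last to first and then continued by ones. Indeed, the last record is at the position of the minimum, and the entries before it are in uniform relative order. Thus $\Prb(Z_0\le1/n)=\Prb(K_n\le r+1)$, which proves (ii).

\medskip\noindent\emph{Step 4: part (iii).} Number the nodes so that $u=1$ and each set $\{1,\dots,k\}$ induces a connected subnetwork $\mG_k$. Put $P_{ij}=\varepsilon^{\max\{i,j\}}$ on the links, fill in the diagonal, and let $\varepsilon\to0$ with $n$ fixed. Let $\tau_k$ and $c_k$ be the agreement time and the surviving opinion on $\mG_k$ when all steps outside $\mG_k$ are ignored.

In this restricted process, each edge-adding step raises the sum of the squared sizes of the opinion classes by $2$ in conditional mean. That sum is at most $k^2$. Before $\tau_k$, each step adds an edge with probability at least $\varepsilon^k/n$. Hence $\E\tau_k=O(\varepsilon^{-k})$. A link outside $\mG_k$ is used with probability $O(\varepsilon^{k+1})$ per step. So, with probability $1-O(\varepsilon)$, for every $k$ no such link is used up to time $\tau_k$.

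On this event, only two opinions interact between $\tau_{k-1}$ and $\tau_k$. They are $c_{k-1}$, which starts with $k-1$ holders, and $k$, which starts with one. Apart from multiplicities, $\cG$ is then the tree that joins each $k\ge2$ to $c_{k-1}$, and
\[
d(1,\rho)=|\{k\ge2:c_k=k\}|.
\]
Whatever happened in the earlier contests, opinion $k$ wins a fair contest from this start with probability $1/k$. So $d(1,\rho)$ converges in law to a sum of independent Bernoulli variables with means $1/2,\dots,1/n$. \hfill$\square$

\subsection*{C. Proof of Theorem \ref{thm:res}}

We use the following theorem of Lyons, Pemantle and Peres \cite{lpp}. If the edges of a finite network have independent exponential lengths with means $r_e$, then the expected length of a shortest path between two vertices is at least their effective resistance for the edge resistances $r_e$.

Given $\cS$, the multigraph $\cG_T$ is fixed, and its edge lengths are independent and exponential with mean one. In the coupling of Proposition \ref{prop:limit}, Lemma \ref{lem:paths} therefore gives
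\begin{equation}\label{eq:RY}
R(u,\rho)\,1_{\{\tau\le T\}}\le\E[\,Y_u\mid\cS\,]\qquad\text{for all }u .
\end{equation}
By Lemma \ref{lem:burke}, $z(T)\sim\nu$. So the smallest label is at $u$ with probability $\pi_u$. Given its location, the other $Y_v$ are independent and exponential with means $1/w_v\le\kappa$. Consequently, for $x\geq 1$,
\[
\E Y_u\le\kappa(1-\pi_u),\qquad \E\big(Y_u-\kappa(x-1)\big)_+\le\kappa e^{1-x},\qquad \E\max_vY_v\le\kappa H_{n-1}.
\]
Each of the three functions of $Y$ is convex, nondecreasing and zero at the origin. By \eqref{eq:RY}, conditional Jensen's inequality and monotone convergence as $T\to\infty$, the same bounds hold with $R(\cdot,\rho)$ in place of $Y$. The tail bound follows from the second one by Markov's inequality.

For the lower bound, let $\Pb$ be symmetric and consider the first non-idle reversed step that involves node $u$. Until then, $u$ is the only holder of opinion $u$. With probability $1/2$ it is the sender, and opinion $u$ disappears after receiving a single edge. Then $u\ne\rho$ and $R(u,\rho)\ge1$. \hfill$\square$

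\subsection*{D. Proof of Theorem \ref{thm:gap}}

(i) Work on $\cA_T$, and fix a unit vector $q\perp\1$. Let $\chi_u$ be the unit flow from $u$ to $\rho$ along the path $\Gamma_u$ of Lemma \ref{lem:paths}, and put $F=\sum_uq_u\chi_u$. Then $\Db F=\sum_uq_u(\eb_u-\eb_\rho)=q$. The matrix $\Db$ is $\cS$-measurable, so $\bar F=\E[F\mid\cS]$ also satisfies $\Db\bar F=q$.

Let $a=n^{-2}$. An exponential variable with mean one stochastically dominates a uniform variable on $(0,1)$. Hence
\[
\E\frac1{\xi_t+a}\le\int_0^1\frac{dy}{y+a}=\log(1+n^2).
\]
Since $\xi_t$ is independent of $\cS$, the Cauchy--Schwarz inequality gives, for each edge $t$,
\begin{equation}\label{eq:cs}
\bar F_t^{\,2}\le\log(1+n^2)\ \E\big[(\xi_t+a)F_t^2\mid\cS\big].
\end{equation}
Also $F_t^2\le N_t\sum_{u:\,t\in\Gamma_u}q_u^2$. Each $\Gamma_u$ has fewer than $n$ edges, and $N_t\le n$. So \eqref{eq:paths} yields
\begin{equation}\label{eq:cong}
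\sum_t(\xi_t+a)F_t^2\le\sum_uq_u^2\sum_{t\in\Gamma_u}(\xi_t+a)N_t\le1+\kappa\max_uM^{(u)} .
\end{equation}
Put $\Lambda=\E[\max_uM^{(u)}\mid\cS]$, which does not depend on $q$. Combine \eqref{eq:thomson}, \eqref{eq:cs} and \eqref{eq:cong}, and maximize over $q$. On $\cA_T$ we obtain
\[
1/\lambda_2\le\log(1+n^2)\,(1+\kappa\Lambda).
\]
By Jensen's inequality and Lemma \ref{lem:minima},
\[
\E e^{\Lambda/2}\le\sum_u\E e^{M^{(u)}/2}=n(n+1).
\]
So $\Lambda\le2\log(n(n+1)/p)\le4\log((n+1)/p)$ outside an event of probability at most $p$. Finally, $\log(1+n^2)\le2\log(n+1)$ and $1\le\kappa\log((n+1)/p)$. Therefore
\[
\Prb\Big(\tau\le T,\ \ 1/\lambda_2>10\kappa\log(n+1)\log\big((n+1)/p\big)\Big)\le p .
\]
Letting $T\to\infty$ proves (i).

\medskip
(ii) Let $k=\lfloor\sqrt{\log n/\log\log n}\rfloor$. Place $\lfloor n/(k+2)\rfloor$ blocks of $k+1$ consecutive nodes on the ring, with at least one node between any two blocks. Each block is involved in $2k+4$ equally likely ordered pairs, and these sets of pairs are disjoint for different blocks. So, independently for each block, the first $k(k+1)/2$ reversed steps that involve it form the staircase of Example 2 with probability
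\[
(2k+4)^{-k(k+1)/2}=n^{-1/4+o(1)} .
\]
There are $n^{1-o(1)}$ blocks, so some block has a staircase with probability tending to one. Then \eqref{eq:stair} gives $\lambda_2\le3/k$. \hfill$\square$

\end{document}
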